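\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\reals{\mathbb{R}}
\def\integers{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\cO{\mathcal{O}}
\def\py{\boldsymbol{y}}
\def\pxi{\boldsymbol{\xi}}
\def\pt{\boldsymbol{\theta}}
\def\eps{\varepsilon}
\def\norm#1{\|#1\|}
\def\fprod#1{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Exact Asymptotics for Large Scale Convex Regression Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

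\begin{document}
\maketitle

\begin{abstract}
Convex regression fits a convex function to $N$ noisy observations in $\reals^n$. The least squares estimator solves a quadratic program with $N(N-1)$ constraints, to which large-scale methods add a Tikhonov penalty on the subgradients. Limit laws for the estimator are classical when $n=1$, whereas the multivariate theory has mainly concerned consistency and orders of magnitude. We determine the limit of smooth linear functionals of the fitted values in every dimension, with or without the penalty. They are asymptotically normal for $n\le3$. For $n\ge4$ they are dominated by a deterministic bias, the first variation of a Monge--Amp\`ere functional. In the critical dimension $n=4$ we find its scale exactly, $\sigma\sqrt{\log N/(12\pi^2N)}$, by building matching primal and dual solutions out of matrix-valued martingales. For $n\ge5$ and an affine regression function, we show that the entire rescaled error converges to a deterministic convex function that is not affine.
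\end{abstract}

\section{Introduction}
In \emph{convex regression} (CR) one is given $N$ pairs $(\bar x_\ell,\bar y_\ell)\in\reals^n\times\reals$ generated by
\begin{equation}\label{data}
\bar y_\ell=f_0(\bar x_\ell)+\eps_\ell,\qquad \ell=1,\dots,N,
\end{equation}
and wants to recover the convex function $f_0$. Production functions, utility functions and value functions of dynamic programs are estimated in this way; see \cite{AW,LG} and the references there.

The standard estimator, which goes back to Hildreth~\cite{Hil}, is the least squares (LS) fit $\hat f_N$ over all convex functions. To compute it for large $N$, Aybat and Wang~\cite{AW} apply dual decomposition to the quadratic program
\begin{equation}\label{QP}
p^*_\gamma\triangleq\min_{\py,\,\pxi}\Big\{\tfrac12\norm{\py-\bar\py}_2^2+\tfrac\gamma2\norm{\pxi}_2^2:\ y_{\ell_2}\ge y_{\ell_1}+\xi_{\ell_1}^\top(\bar x_{\ell_2}-\bar x_{\ell_1}),\ \ \ell_1\ne\ell_2\Big\}.
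\end{equation}
We write $(\py^*_\gamma,\pxi^*_\gamma)$ for an optimal solution. For $\gamma=0$ it consists of the values and subgradients of $\hat f_N$. They bound the distance of their iterates from the LS solution, and they observe numerically that only about $\cO(N)$ constraints are active. Behind these results lies a more basic question: what does the solution of \eqref{QP} look like when $N$ is large?

For $n=1$ and $\gamma=0$, limit distributions were found by Groeneboom et al.~\cite{GJW} at points of positive curvature, and by Chen and Wellner~\cite{CW} where $f_0$ is linear. In the multivariate setting, consistency is proved in \cite{SS,LG}. For $n\ge5$, Han and Wellner~\cite{HW} and Kur et al.~\cite{KGGS} obtained risk bounds of order $N^{-2/n}$ in the worst case and $N^{-4/n}$ at affine functions, up to logarithmic factors. Two recent papers are closest to ours. X.~Wang~\cite{Wang} showed that LS with bounded slopes or values has worst-case risk of order $\sqrt{\log N/N}$ for $n=4$ and $N^{-2/n}$ for $n\ge5$, with unspecified constants. That paper also derives lower bounds on the bias from a concavity property of the optimal value. Cheng and Zhang~\cite{CZ} studied the risk of bounded LS at a fixed strongly convex function, for $n\ge5$ and uniform design. Along the way they showed that the gain from fitting the noise is asymptotically a constant multiple of $N^{-2/n}\int(\det D^2f_0)^{1/n}$. We know of no earlier exact asymptotics for $n=4$, and of no limit theorem for the rescaled error in any dimension $n\ge2$.

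In this paper we prove both, for noise with law $N(0,\sigma^2)$ and locations with a density $\rho$ on the cube $U=[0,1]^n$. Let $\cA\equiv0$ when $n\le3$, and define
\begin{equation}\label{Alambda}
\cA(f)\triangleq\int_U(\det D^2f)^{1/n}\rho^{1-2/n}\,dx\quad(n\ge4),\qquad
\lambda_N\triangleq\sigma\cdot\begin{cases}N^{-1/2},&n\le3,\\[2pt] \sqrt{\dfrac{\log N}{12\pi^2N}},&n=4,\\[6pt] \kappa_nN^{-2/n},&n\ge5,\end{cases}
\end{equation}
where $\kappa_n>0$ is defined in Lemma~\ref{lem:kappa}. Theorem~\ref{thm:four} is the core of the paper. It shows that in dimension four the largest correlation of $m$ standard normal errors with a convexity-preserving perturbation of $|x|^2/2$ has mean asymptotic to $\sqrt{m\log m/(6\pi^2)}$. Theorem~\ref{thm:main} then treats \eqref{QP} in every dimension. If $\gamma/\lambda_N\to\tau$ and $n\ge4$, the error $\py^*_\gamma-f_0$, divided by $\lambda_N$ and tested against a smooth function, converges to the first variation of $\cA(f)-\frac\tau2\int|\nabla f|^2\rho$ at $f_0$. For $n\le3$ the limit is normal. Theorem~\ref{thm:shape} shows that for $n\ge5$ and affine $f_0$, the function $(\hat f_N-f_0)/\lambda_N$ itself converges to the maximizer of $\cA(\varphi)-\frac12\int\varphi^2\rho$. This also gives the risk exactly, with no logarithmic factor. Section~\ref{sec:impl} draws consequences for dual solutions and decomposition methods.

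For $n\ge5$ and $\gamma=0$, part (i) of Theorem~\ref{thm:main} is a version of the result of \cite{CZ}, and the step from (i) to (ii) is the concavity argument of \cite{Wang}. The main new results are the case $n=4$ and Theorem~\ref{thm:shape}. In dimension four, about $\log N$ length scales contribute, as in the planar matching problem~\cite{AKT}. For matching with quadratic cost, the constant was obtained by linearization~\cite{AST}. Here the scales compete, because fitting the noise at one scale uses up curvature that the finer scales need. We construct primal and dual solutions one scale at a time. Affine invariance reduces each construction to a scalar recursion for a determinant, and the two resulting values agree. Moreau envelopes and sums of kernels over scales are used in \cite{Wang}, and a dual description of the noise by positive semidefinite matrix fields is used in \cite{CZ}.

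\paragraph{Notations:} Let $q(x)\triangleq|x|^2/2$. For symmetric matrices, $A:B\triangleq\tr(AB)$, $|A|$ is the Frobenius norm, and $\mathbb S_+$ is the positive semidefinite cone. For a parallelepiped $Q$, $|Q|$ is its volume and $cQ$ its dilate about its center. We identify a function with its vector of values at the locations, and write $\fprod{f,g}_N\triangleq N^{-1}\sum_\ell f(\bar x_\ell)g(\bar x_\ell)$, with norm $\norm{\cdot}_N$. The Hessian of a nonsmooth convex function in \eqref{Alambda} is the one given almost everywhere by Alexandrov's theorem~\cite{EG}. Constants $C$ never depend on the sample size, and w.h.p.\ means with probability tending to one.

\section{Methodology}
We work under the following assumption throughout.
\begin{assumption}
The dimension $n$ is fixed. The locations are i.i.d.\ with a continuous, strictly positive density $\rho$ on $U$. The errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the locations.
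\end{assumption}
Dividing the observations by $\sigma$, we take $\sigma=1$ in all definitions, lemmas and proofs below. A feasible pair $(\py,\pxi)$ of \eqref{QP} consists of values and subgradients of the convex function $\max_\ell\{y_\ell+\xi_\ell^\top(x-\bar x_\ell)\}$. Conversely, every convex function on $(0,1)^n$ gives a feasible pair. Define
\[
b(m)\triangleq\sqrt m\ \ (n\le3),\qquad b(m)\triangleq\sqrt{m\log(2+m)}\ \ (n=4),\qquad b(m)\triangleq m^{1-2/n}\ \ (n\ge5).
\]
Then $b$ is concave, $b(m)/\sqrt m$ is nondecreasing, and $b(N)$ has the order of $N\lambda_N$.

We use two standard facts about a centered Gaussian process $X$ with metric $d_X(f,g)^2\triangleq\E(X_f-X_g)^2$; see \cite{Ver}. The first is the Sudakov--Fernique inequality: $d_X\le d_Y$ implies $\E\sup X\le\E\sup Y$. For the second, let $\cF$ be a uniformly bounded, uniformly Lipschitz class of convex functions on a cube. Its metric entropy in the supremum norm at scale $t$ is at most $Ct^{-n/2}$~\cite{Bro}. Suppose that $(X_f)_{f\in\cF}$ spans a space of dimension at most $m$, and that $d_X(f,g)\le\norm{f-g}_\infty$. Dudley's chaining bound then gives
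\begin{equation}\label{chain}
\E\sup_{d_X(f,g)\le\delta}(X_f-X_g)\le C\Big(t\sqrt m+\int_t^\delta u^{-n/4}\,du\Big),\qquad 0<t\le\delta/2 .
\end{equation}
In particular, for arbitrary points $x_\ell$ of the cube and weights $a_\ell\in[0,1]$,
\begin{equation}\label{crude}
\E\sup_{f\in\cF}\sum_{\ell=1}^m\eps_\ell a_\ell f(x_\ell)\le Cb(m)\qquad(n\ne4).
\end{equation}

\subsection{Separability}
We will split \eqref{QP} into small copies of a single model problem.
\begin{definition}
Let $\cH$ be the set of functions $v:\reals^n\to\reals$ such that $v=0$ outside $U$ and $q+v$ is convex. For i.i.d.\ uniform points $u_\ell\in U$ and independent standard normal $\eps_\ell$, define
\[
w(m)\triangleq\E\max_{v\in\cH}\sum_{\ell=1}^m\eps_\ell v(u_\ell).
\]
A \emph{cell} is a set $Q=z+LU$ with $L$ invertible and $|Q|\max\rho\le1$. The \emph{coordinates of $Q$} are $u=L^{-1}(x-z)$. Let $\cH(Q)$ consist of the functions that belong to $\cH$ in these coordinates, and let $Z(Q)\triangleq\max_{v\in\cH(Q)}\sum_{\ell=1}^N\eps_\ell v(\bar x_\ell)\ge0$.
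\end{definition}
By monotonicity along coordinate lines, the subgradients of $q+v$ on $U$ lie in $U$. Hence $\cH$ is uniformly bounded, uniformly Lipschitz and compact, and \eqref{chain} and \eqref{crude} apply to it. By Jensen's inequality, adding observations can only increase the expected maximum.

\begin{lemma}\label{lem:glue}
Let $f$ be convex on $U$, and let $Q_i\subset U$ be finitely many cells with disjoint interiors. Suppose $s_i\ge0$ and $f-s_iq$ is convex on $Q_i$, in the coordinates of $Q_i$. Then $f+\sum_is_iv_i$ is convex on $(0,1)^n$ for all $v_i\in\cH(Q_i)$.
\end{lemma}
\begin{proof}
By continuity, it suffices to consider a line whose direction $d$ is parallel to no facet. It meets the cells in closed segments $I_i$ that overlap only at endpoints. Let $c_i=|L_i^{-1}d|^2$. As measures on the line, $f''\ge\sum_is_ic_i1_{I_i}\,dt$. Also $v_i''\ge-c_i1_{I_i}\,dt$, because $v_i''\ge-c_i\,dt$ and $v_i''$ is supported on $I_i$. Adding these inequalities proves the claim.
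\end{proof}

The next lemma is the usual superadditivity argument of homogenization~\cite{DM}; compare \cite{CZ}.
\begin{lemma}\label{lem:kappa}
For $n\ge5$, the limit $\kappa_n\triangleq\lim_{m\to\infty}w(m)/b(m)$ exists in $(0,\infty)$.
\end{lemma}
\begin{proof}
The ratio is bounded by \eqref{crude}. Fix $m_0$ and $\eta>0$, and divide $U$ into $k^n$ cubes, where $k=\lfloor(m/((1+\eta)m_0))^{1/n}\rfloor$. Lemma~\ref{lem:glue} with $f=q$ and $s_i=k^{-2}$ gives $w(m)\ge k^{n-2}w(m_0)\,\Prob(\mathrm{Bin}(m,k^{-n})\ge m_0)$. Therefore
\[
\liminf_{m\to\infty}\frac{w(m)}{b(m)}\ge\frac{w(m_0)}{(1+\eta)b(m_0)}\,\Prob\big(\mathrm{Poisson}((1+\eta)m_0)\ge m_0\big).
\]
The right side is positive for $m_0=1$. To see that the limit exists, let $m_0\to\infty$ along a sequence attaining the upper limit, and then let $\eta\to0$.
\end{proof}

\subsection{Primal-Dual Approach in Dimension Four}\label{sec:four}
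In this subsection $n=4$ and $\kappa_4\triangleq1/(\pi\sqrt6)$. We first solve a smoothed version of the model problem, driven by Gaussian white noise $W$ on $L^2(U)$.

Fix an integer $R\ge2$. The \emph{level-$j$ cubes} are those of the grid of mesh $R^{-j}$ in $U$. Let $\Pi_j$ be the orthogonal projection onto the functions that are affine on each of them. For a level-$j$ cube $Q$, let $W_Q(h)\triangleq W(1_Q(\Pi_{j+1}-\Pi_j)h)$. These finite-dimensional Gaussian functionals are independent of each other and of $W\circ\Pi_0$, and
\begin{equation}\label{decomp}
W(\Pi_Jh)=W(\Pi_0h)+\sum_{j<J}\ \sum_{Q\text{ of level }j}W_Q(h).
\end{equation}
For $Q=z+rU$ and $h$ defined on $U$, put $h_Q(x)\triangleq r^2h((x-z)/r)$, a rescaling that preserves Hessians. Since $n=4$, we have $\norm{h_Q}_2=|Q|\norm h_2$. Hence
\begin{equation}\label{scale}
W_Q(h_Q)=|Q|\,W^Q(h),
\end{equation}
where the $W^Q$ are independent copies of $W_U$. For $K\ge1$ define
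\[
\cH_K\triangleq\{v\in\cH:\ Kq-v\text{ is convex}\},\qquad \omega_K(R,J)\triangleq\E\max_{v\in\cH_K}W(\Pi_Jv).
\]
Functions in $\cH_K$ have a Lipschitz gradient on $\reals^4$ and satisfy $-I\preceq D^2v\preceq KI$.

We begin with the dual side. The noise at one level can be represented by a matrix field that leaves the determinant of a prescribed matrix unchanged to first order.

\begin{lemma}\label{lem:dualstep}
Let $\cS$ be a compact set of positive definite matrices, and let $\beta^2\triangleq\log R/(6\pi^2)$. For each $M\in\cS$ there are symmetric matrix fields $B,B'$ on $U$, linear in $W_U$ and measurable in $M$, such that:
\begin{enumerate}
\item[(i)] $W_U(v)=\int_U(B+B'):D^2v$ for all $v$ in the Sobolev space $H^2(U)$;
\item[(ii)] $B$ is constant on each level-$1$ cube, and at every point $X\triangleq M^{-1/2}BM^{-1/2}$ satisfies $\tr X=0$ and $\E|X|^2\le\beta^2(\det M)^{-1/2}$;
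\item[(iii)] $\E\int_U|B'|^2\le C_\cS$, where $C_\cS$ does not depend on $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\[
T(x)\triangleq\frac1{3\pi^2}\Big(\frac{xx^\top}{|x|^4}-\frac I{4|x|^2}\Big),\qquad T_M(x)\triangleq(\det M)^{-1/2}M^{1/2}\,T(M^{-1/2}x)\,M^{1/2}.
\]
Then $\tr T=0$ and $|T(x)|^2=1/(12\pi^4|x|^4)$. The divergence of $T$ is $x/(2\pi^2|x|^4)$, whose divergence is the Dirac mass at the origin. After a linear change of variables, this gives
\begin{equation}\label{repr}
v(y)=\int T_M(x-y):D^2v(x)\,dx\quad\text{a.e.}
\end{equation}
for compactly supported $v\in H^2(\reals^4)$. Computing the volume of an ellipsoid in polar coordinates gives
\begin{equation}\label{sphere}
\int_{S^3}(\theta^\top M^{-1}\theta)^{-2}\,d\theta=2\pi^2\sqrt{\det M}.
\end{equation}
On the level-$1$ cube with center $z$, let $B\triangleq W_U(k_z)$, where $k_z(y)\triangleq T_M(z-y)1\{|z-y|>2/R\}$ and $W_U$ acts entrywise. Clearly $\tr X=0$. Since $U$ has diameter $2$, \eqref{sphere} yields
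\[
\E|X|^2\le\frac1{12\pi^4\det M}\int_{2/R<|x|<2}(x^\top M^{-1}x)^{-2}\,dx=\frac{\beta^2}{\sqrt{\det M}} .
\]
This proves (ii).

Let $v\in H^2(U)$. By the Poincar\'e inequality and the Sobolev extension theorem, $v$ minus an affine function has an extension $\tilde v$ supported in $3U$ with $\norm{D^2\tilde v}_2\le C\norm{D^2v}_{L^2(U)}$. As $W_U$ vanishes on affine functions, \eqref{repr} gives
\[
W_U(v)=\int_{3U}\bar B:D^2\tilde v,\qquad\bar B(x)\triangleq W_U\big(T_M(x-\cdot)\big).
\]
For $x\notin U$ we have $\E|\bar B(x)|^2\le C\int_U|x-y|^{-4}dy\le C\log(C/\dist(x,U))$, which is integrable over $3U\setminus U$. Now let $x$ lie in the level-$1$ cube with center $z$, so that $|x-z|\le1/R$. On $\{|y-z|>2/R\}$, the function $T_M(x-y)-k_z(y)$ is $\cO(R^{-1}|y-z|^{-3})$ and has bounded $L^2$ norm. Its remaining part has $L^1$ norm $\cO(R^{-2})$, and $\norm{\Pi_1h}_2\le CR^2\norm h_1$ for every $h$. Thus $\E|\bar B(x)-B(x)|^2\le C$.

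It follows that $D^2v\mapsto W_U(v)-\int_UB:D^2v$ is a linear functional on a closed subspace of $L^2$, and that its squared norm has mean at most $C_\cS$. Take $B'$ to be its Riesz representative.
\end{proof}

\begin{lemma}\label{lem:upper}
For all $K\ge1$ and $\eta>0$ there is an $R$ such that $\omega_K(R,J)\le(2\kappa_4+\eta)\sqrt{J\log R}$ for all large $J$.
\end{lemma}
\begin{proof}
Fix $a\in(\frac12,1)$ and $\Lambda>4$, and let
\[
\cS\triangleq\big\{M\succ0:\ \tr M\le\Lambda,\ \sqrt{\det M}\ge\tfrac12(a^2-\tfrac14)\big\}.
\]
We define matrix fields $M_j$, constant on level-$j$ cubes, starting from $M_0=aI$. Let $\nu(x)$ be the first $j$ with $M_j(x)\notin\cS$. On a level-$j$ cube $Q$, apply Lemma~\ref{lem:dualstep} to $W^Q$, with $M=M_j$ if $j<\nu$ on $Q$, and with $M=aI$ otherwise. Transplanting the resulting fields from $U$ to each $Q$ gives fields $B_j,B_j'$ on $U$. Set
\[
M_{j+1}\triangleq M_j-B_j/(\beta\sqrt J).
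\]
For $v\in\cH_K$ we have $\int\Delta v=0$ and $0\preceq I+D^2v\preceq2KI$. Hence, by \eqref{decomp} and \eqref{scale},
\begin{align}
W(\Pi_Jv)-W(\Pi_0v)&=\beta\sqrt J\int_U\big(\tr M_J-M_J:(I+D^2v)\big)+\int_U\sum_jB_j':D^2v\nonumber\\
&\le\beta\sqrt J\int_U\big(\tr M_J+CK\dist(M_J,\mathbb S_+)\big)+CK\Big\|\sum_jB_j'\Big\|_2 .\label{weak}
\end{align}
The $B_j'$ are martingale differences, so the last norm has mean at most $\sqrt{C_\cS J}$.

Fix $x$; the estimates that follow are uniform in $x$. The sequence $M_j=M_j(x)$ is a martingale, so $\E\tr M_J=4a$. Its increments are conditionally Gaussian. Their conditional second moments are $\cO(1/J)$ for $j<\nu$, and at most $1/J$ for $j\ge\nu$. Let $\nu'=\min\{\nu,J\}$, and for $j<\nu'$ let $X_j\triangleq M_j^{-1/2}(M_j-M_{j+1})M_j^{-1/2}$. Then $\E\sum_j|X_j|^3=\cO(J^{-1/2})$. In particular, w.h.p.\ all $|X_j|\le\frac12$, and then $M_{\nu'}\succ0$. A traceless $X$ with $|X|\le\frac12$ satisfies $\sqrt{\det(I-X)}=1-\frac14|X|^2+\cO(|X|^3)$. Therefore
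\[
\sqrt{\det M_{\nu'}}=a^2-\frac14\sum_{j<\nu'}\sqrt{\det M_j}\,|X_j|^2+o_P(1)\ \ge\ a^2-\frac14-o_P(1),
\]
because each term of the sum has conditional mean at most $1/J$ and conditional variance $\cO(J^{-2})$. So, outside an event of probability $o(1)$, $\nu\le J$ forces $\tr M_{\nu'}>\Lambda$.

The distance from $M_{\nu'}$ to $\mathbb S_+$ is at most the largest increment, whose mean is $o(1)$. Since $\E\tr M_{\nu'}=4a$, Markov's inequality now gives $\Prob(\nu\le J)\le4/\Lambda+o(1)$. Moreover $\E|M_J-M_{\nu'}|^2\le\Prob(\nu\le J)$. Hence $\E\dist(M_J,\mathbb S_+)\le2\Lambda^{-1/2}+o(1)$, and \eqref{weak} gives
\[
\limsup_{J\to\infty}\frac{\omega_K(R,J)}{\sqrt{J\log R}}\le\kappa_4\big(4a+CK\Lambda^{-1/2}\big)+CK\sqrt{\frac{C_\cS}{\log R}}
\]
with an absolute constant $C$. Choose $a$ close to $\frac12$, then $\Lambda$ large, and then $R$ large.
\end{proof}

We turn to the primal side. Write $\Delta_Hu\triangleq H^{-1}:D^2u$.
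\begin{lemma}\label{lem:primalstep}
Let $\cS$ be a compact set of positive definite matrices, let $\eta\in(0,1)$, and let $\alpha^2\triangleq\log R/(8\pi^2)$. If $R$ is large enough, then for each $H\in\cS$ there is a smooth function $u$ with compact support in $(0,1)^4$, linear in $W_U$ and continuous in $H$, such that
\[
\E\int(\Delta_Hu)^2\le1,\qquad\E W_U(u)\ge(1-\eta)\alpha(\det H)^{1/4},\qquad\norm u_{C^3}\le C_R\norm{W_U},
\]
where $\norm{W_U}$ is the norm of $W_U$ as a functional on $L^2(U)$.
\end{lemma}
\begin{proof}
Let $k$ range over the points of $2\pi\integers^4$ with $0<|k|\le R$. Put $\mathsf e_k(x)=\exp(ik^\top x)$ and $\mu_k=k^\top H^{-1}k$, and define the real function $g\triangleq\sum_k\mu_k^{-2}W_U(\mathsf e_{-k})\mathsf e_k$. Comparison with an integral and \eqref{sphere} give
\[
S\triangleq\sum_k\mu_k^{-2}=\alpha^2\sqrt{\det H}+\cO(1).
\]
At each point, $\E(\Delta_Hg)^2\le S$ and $\E(g^2+|\nabla g|^2)\le C\sum_k|k|^{-6}\le C$. Take a smooth $\chi$ with compact support in $(0,1)^4$ such that $0\le\chi\le1$ and $\int\chi\ge1-\eta/2$. Then $\E\int(\Delta_H(\chi g))^2\le(\sqrt S+C_1)^2$, with $C_1$ independent of $R$.

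Let $P=\Pi_1-\Pi_0$. Since $\norm{\mathsf e_k-P\mathsf e_k}_2\le C(|k|/R+1/|k|)$, we get
\[
\E W_U(\chi g)=\sum_k\mu_k^{-2}\int(P\mathsf e_{-k})\,\chi\,\mathsf e_k\ge S\int\chi-C .
\]
The function $u=\chi g/(\sqrt S+C_1)$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $\eta>0$ there are $K$ and $R$ such that $\omega_K(R,J)\ge(2\kappa_4-\eta)\sqrt{J\log R}$ for all large $J$.
\end{lemma}
\begin{proof}
It suffices to prove the bound with an absolute multiple of $\eta$ in place of $\eta$, for $\eta<1$. Choose $\Lambda$ with $2/\Lambda+(8/\Lambda)^{3/4}\le\eta$. Let $\cS\triangleq\{H\succ0:\tr H\le\Lambda,\ (\det H)^{1/4}\ge1/\Lambda\}$, and take $R$ from Lemma~\ref{lem:primalstep}.

Start from $v_0=0$, and write $H_j=I+D^2v_j$. Call a level-$j$ cube $Q$ \emph{active} if the value $H$ of $H_j$ at its center lies in $\cS$. For $j<(1-\eta)J$, obtain $v_{j+1}$ from $v_j$ by adding, on each active cube, the function
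\begin{equation}\label{incr}
s_j\,1\{\norm{W^Q}\le J^{1/8}\}\,u_Q,\qquad s_j^2\triangleq\frac{16}{3(J-j)},
\end{equation}
where $u$ is given by Lemma~\ref{lem:primalstep} for $H$ and $W^Q$. Let $v$ be the final function.

Each step changes the Hessian by $\cO(J^{-3/8})$. Summing the bounds on third derivatives over the earlier levels shows that $H_j$ oscillates by $\cO(J^{-3/8})$ on each level-$j$ cube. Thus $H_{j+1}(x)$ either equals $H_j(x)$ or lies within $\cO(J^{-3/8})$ of $\cS$. For large $J$, all $H_j(x)$ therefore stay in a fixed compact set of positive definite matrices, and $v\in\cH_K$ with $K=\Lambda$.

Let $d_j\triangleq\E\int_U(\det H_j)^{1/4}$. We apply the expansion
\[
\det(I+X)^{1/4}=1+\tfrac14\tr X+\tfrac1{32}(\tr X)^2-\tfrac18|X|^2+\cO(|X|^3)
\]
to $X=H_j^{-1/2}(H_{j+1}-H_j)H_j^{-1/2}$. The linear term has conditional mean zero, because \eqref{incr} is odd in $W^Q$. In the quadratic terms we replace $H_j$ by its value $H$ at the center of the cube. This and the remainder cause an error $\cO(J^{-9/8})$. Integration by parts gives $\int|H^{-1/2}D^2u\,H^{-1/2}|^2=\int(\Delta_Hu)^2$. Hence
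\[
d_{j+1}\ge\Big(1-\frac3{32}s_j^2\Big)d_j-o(1/J)=\Big(1-\frac1{2(J-j)}\Big)d_j-o(1/J).
\]
As $d_0=1$ and $1-t/2\ge\sqrt{1-t}$, we conclude that $d_j\ge\sqrt{1-j/J}-o(1)$.

Since $v_j$ has compact support, $\int_U\tr H_j=4$ and $\int_U\det H_j=1$. On inactive cubes, either $(\det H_j)^{1/4}\le2/\Lambda$ or $\tr H_j\ge\Lambda/2$. The second case occurs on a set of volume at most $8/\Lambda$. By H\"older's inequality and the choice of $\Lambda$, the inactive cubes contribute at most $\eta$ to $d_j$.

Finally, apply \eqref{decomp} to the function \eqref{incr}. Changing the sign of $W^Q$ shows that every term except the one for $Q$ has mean zero. The indicator in \eqref{incr} alters $\E W^Q(u)$ by $o(1)$. Using \eqref{scale}, Lemma~\ref{lem:primalstep} and $\sum_js_j=\cO(\sqrt J)$, we obtain
\[
\E W(\Pi_Jv)\ge(1-\eta)\alpha\sum_{j<(1-\eta)J}s_j\Big(\sqrt{1-j/J}-\eta-o(1)\Big)\ge(1-C\eta)\,\alpha\sqrt{16J/3}.
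\]
This proves the lemma, because $\alpha\sqrt{16/3}=2\kappa_4\sqrt{\log R}$.
\end{proof}

We can now return to sampled noise and remove the upper bound on the Hessian.
\begin{theorem}\label{thm:four}
For $n=4$, $\displaystyle\lim_{m\to\infty}\frac{w(m)}{\sqrt{m\log m}}=\kappa_4=\frac1{\pi\sqrt6}$.
\end{theorem}
\begin{proof}
Fix $\eta\in(0,\frac12)$. For the lower bound, take $K$ and $R$ from Lemma~\ref{lem:lower}. For the upper bound, take $K=1/\eta$ and $R$ from Lemma~\ref{lem:upper}. Let $J$ be the largest integer for which $r\triangleq R^{-J}$ satisfies $mr^4\ge(\log m)^2$. Then $J\log R\sim\frac14\log m$ and $r^2=\cO(m^{-1/2}\log m)$. Let $\norm\cdot_m$ be the empirical norm of $u_1,\dots,u_m$. With probability $1-\cO(m^{-2})$:
\begin{enumerate}
\item[(a)] the number of points in each ball of radius $r$ is at most $(1+\eta)m$ times its volume;
\item[(b)] $\norm h_2\le(1+\eta)\norm h_m$ for every $h$ in the range of $\Pi_J$.
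\end{enumerate}
Both follow from Bernstein's inequality and a union bound. For (a), apply it to slightly larger balls centered on a fine grid. For (b), apply it to the Gram matrix of the affine functions on each level-$J$ cube. The exceptional event contributes $\cO(1)$ to $w(m)$. We condition on points satisfying (a) and (b), and put $X_v\triangleq m^{-1/2}\sum_\ell\eps_\ell v(u_\ell)$ and $Y_v\triangleq W(\Pi_Jv)$. Both processes satisfy \eqref{chain}.

We need a comparison that tolerates an additive error. Suppose $X'$ satisfies \eqref{chain} and $d_{X'}\le c\,d_{Y'}+\delta$, where $\delta=Cr^2$. On a maximal $(\delta/\eta)$-separated set for $d_{X'}$ we have $(1-\eta)d_{X'}\le c\,d_{Y'}$. Apply the Sudakov--Fernique inequality on this set, and bound the remainder by \eqref{chain} with $t=m^{-1/2}$. This gives
\begin{equation}\label{compare}
\E\sup X'\le\frac c{1-\eta}\,\E\sup Y'+\cO(\log\log m).
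\end{equation}

\emph{Lower bound.} If $h$ is a difference of two elements of $\cH_K$, then $|h-\Pi_Jh|\le Cr^2$ pointwise. By (b), $d_Y\le(1+\eta)d_X+Cr^2$ on $\cH_K$. Lemma~\ref{lem:lower} and \eqref{compare} give $\liminf w(m)/\sqrt{m\log m}\ge\kappa_4-\cO(\eta)$.

\emph{Upper bound.} For $v\in\cH$ and $f=q+v$, consider the Moreau envelope
\[
f^\eta(z)\triangleq\min_x\Big\{f(x)+\frac{|x-z|^2}{2\eta}\Big\},\qquad\tilde v(x)\triangleq\frac{f^\eta((1+\eta)x)}{1+\eta}-q(x).
\]
We have $0\preceq D^2f^\eta\preceq I/\eta$. If $x\notin U$, the minimizer for $z=(1+\eta)x$ is $x$ itself, so $\tilde v(x)=0$. Hence $\tilde v\in\cH_{1/\eta}$.

Let $g=q+v'$ with $v'\in\cH$, and put $h=f^\eta-g^\eta$. Choose $\xi_\ell\in\partial f(u_\ell)$ and let $z_\ell=u_\ell+\eta\xi_\ell$. The point $u_\ell$ is the minimizer defining $f^\eta(z_\ell)$, and it is a competitor for $g^\eta(z_\ell)$. Thus
\[
(f-g)(u_\ell)\le h(z_\ell)\le\big(\text{mean of }h_+\text{ on the ball of radius }r\text{ about }z_\ell\big)+r^2/\eta .
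\]
The proximal map of $\eta f$ is $1$-Lipschitz and sends $z_\ell$ to $u_\ell$, so the points $z_\ell$ also satisfy (a). Jensen's inequality and Fubini's theorem now give $\norm{(f-g)_+}_m\le(1+\eta)\norm{h_+}_2+r^2/\eta$. The same holds with $f$ and $g$ interchanged. Since $\norm h_2=(1+\eta)^3\norm{\tilde v-\tilde v'}_2$, we obtain
\[
d_X(v,v')\le(1+\eta)^4d_Y(\tilde v,\tilde v')+Cr^2 .
\]
Lemma~\ref{lem:upper} and \eqref{compare} give $\limsup w(m)/\sqrt{m\log m}\le\kappa_4+\cO(\eta)$. Let $\eta\to0$.
\end{proof}

\subsection{Error Bounds on Cells}
From here on $n$ is arbitrary. We first transfer the results on $w$ to the actual design.
\begin{lemma}\label{lem:Z}
Let $Q\subset U$ be a cell and $m=N|Q|$. Then $\E Z(Q)\le Cb(m)$ and $\Var Z(Q)\le Cm$. If $n\ge4$, then as $m\to\infty$, uniformly in $Q$,
\[
\big(\min\nolimits_Q\rho\big)^{1-2/n}-o(1)\le\frac{\E Z(Q)}{\kappa_nb(m)}\le\big(\max\nolimits_Q\rho\big)^{1-2/n}+o(1).
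\]
\end{lemma}
\begin{proof}
The locations in $Q$ can be thinned to a uniform sample of size $\mathrm{Bin}(N,|Q|\min_Q\rho)$, and completed to one of size $\mathrm{Bin}(N,|Q|\max_Q\rho)$. So $\E Z(Q)$ lies between the means of $w$ at these two binomial variables. The claims about the mean follow from \eqref{crude}, Lemma~\ref{lem:kappa} and Theorem~\ref{thm:four}. Deleting observation $\ell$ changes $Z(Q)$ by at most $C|\eps_\ell|1\{\bar x_\ell\in Q\}$, so the Efron--Stein inequality bounds the variance.
\end{proof}
For $n\ge4$ we have $\sqrt m=o(b(m))$, so $Z(Q)/\E Z(Q)\to1$ in $L^2$. The next lemma shows that $Z(Q)$ also controls functions that satisfy no boundary condition.

\begin{lemma}\label{lem:cut}
Given $\eta\in(0,1]$ and $\Gamma\ge1$, there is a constant $C$ with the following property. Let $Q$ be a cell with $3Q\subset(0,1)^n$, and let $m=N|Q|$. There are an event $\cE_Q$ and a random variable $Y(Q)\ge0$, with $\Prob(\cE_Q^c)\le C\exp(-m/C)$ and $\E Y(Q)^2\le C\min\{1,m\}$, such that the following holds in the coordinates of $Q$. Suppose $s\ge0$ and $e+sq$ is convex on $3Q$, and let $\norm e_Q^2\triangleq\sum_{\bar x_\ell\in3Q}e(\bar x_\ell)^2$.
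\begin{enumerate}
\item[(i)] On $\cE_Q$, the values of $e$ and the elements of $\partial(e+sq)-s\nabla q$ are bounded on $Q$ by $\eta s+Cm^{-1/2}\norm e_Q$.
\item[(ii)] If $\chi$ is supported in $Q$, $0\le\chi\le1$ and $\norm\chi_{C^2}\le\Gamma$, then
\[
N\fprod{\eps,\chi e}_N\le(1+\eta)sZ(Q)+\Big(C\frac{b(m)}{\sqrt m}1\{m\ge1\}+Y(Q)\Big)\norm e_Q .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Divide $3U$ into cubes of a small side $\delta$, to be chosen in terms of $\eta$ and $\Gamma$. If $m\ge1$, let $\cE_Q$ be the event that each of them contains at least half of its expected number of locations. If $m<1$, let $\cE_Q$ be empty. The probability bound is Chernoff's.

On $\cE_Q$, each small cube contains a point where $|e|\le t\triangleq C_\delta m^{-1/2}\norm e_Q$. Every $u\in\frac52U$ is a convex combination of such points within distance $2\sqrt n\delta$, one from each orthant about $u$. Convexity of $e+sq(\cdot-u)$ gives $e(u)\le t+Cs\delta^2$. For $u\in2U$, let $u'$ be the chosen point in its small cube. Then $2e(u')\le e(u)+e(2u'-u)+s|u-u'|^2$, so $e(u)\ge-3t-Cs\delta^2$. The subgradient inequality at distance $\delta$ now bounds $\partial(e+sq)-s\nabla q$ on $U$ by $C(t/\delta+s\delta)$. This proves (i) for small $\delta$.

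By the product rule, $D^2(\chi e)\succeq-\big(s+C\Gamma(t/\delta+s\delta)\big)I$ in the sense of distributions. For small $\delta$, it follows that $\chi e$ is $(1+\eta)s+Cm^{-1/2}\norm e_Q$ times an element of $\cH(Q)$. This gives (ii) on $\cE_Q$, with $Y(Q)=Cm^{-1/2}|Z(Q)-\E Z(Q)|$. Off $\cE_Q$, use the Cauchy--Schwarz inequality and put $Y(Q)^2=\sum_{\bar x_\ell\in Q}\eps_\ell^2$. The bound on $\E Y(Q)^2$ follows from Lemma~\ref{lem:Z} and the bound on $\Prob(\cE_Q^c)$.
\end{proof}

Near the boundary we use a fixed smooth partition of unity $(\chi_k)_{k\in\integers^n}$ of $(0,1)^n$. For $n=1$, take equally spaced translates of one narrow bump in the variable $\log(x/(1-x))$. For general $n$, take products. Then $\chi_k$ is supported in a rectangular cell $Q_k$, and its $C^2$ norm in the coordinates of $Q_k$ is bounded uniformly in $k$. The sets $3Q_k\subset(0,1)^n$ have bounded overlap, and $|Q_k|$ decays exponentially in $|k|$. In particular,
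\begin{equation}\label{whit}
\sum_k|Q_k|^\theta<\infty\ \text{ for all }\theta>0,\qquad\sum_k\min\{1,N|Q_k|\}=\cO\big((\log N)^n\big).
\end{equation}
For a finite set $F\subset\integers^n$, write $\chi_F\triangleq\sum_{k\in F}\chi_k$.

\subsection{Limit of the Regularized Problem}
We now add up the contributions of the cells.
\begin{lemma}\label{lem:global}
Let $f_0\in C^2(U)$ be convex.
\begin{enumerate}
\item[(i)] Let $\bar V_N\triangleq\sup_{f\text{ convex}}\{\fprod{\eps,f-f_0}_N-\frac14\norm{f-f_0}_N^2\}$. Then $\E\big(\bar V_N/\lambda_N-\cA(f_0)\big)_+\to0$.
\item[(ii)] For each $\eta>0$ there are random convex functions $f_N$ such that $\norm{f_N-f_0}_\infty^2=o(\lambda_N)$, the Lipschitz constant of $f_N-f_0$ is $o(1)$, and w.h.p.\ $\fprod{\eps,f_N-f_0}_N\ge\lambda_N(\cA(f_0)-\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $G\succ0$, let $r^4=\lambda_N(\log N)^{\pm1}$, and consider a cell $Q=z+rG^{-1/2}U$ with $m=N|Q|$. If $n\ge4$, then $m=N^{1/2+o(1)}$ and
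\begin{equation}\label{count}
r^2\kappa_nb(m)=(1+o(1))\,N\lambda_N(\det G)^{1/n}|Q| .
\end{equation}
For $n=4$ this uses $\log m\sim\frac12\log N$, which turns the $6$ of Theorem~\ref{thm:four} into the $12$ of \eqref{Alambda}. If $n\le3$, then $r^2b(m)=o(N\lambda_N|Q|)$.

(ii) For $n\le3$, take $f_N=f_0$. For $n\ge4$, choose finitely many disjoint cubes $U_i\subset U$, matrices $G_i\succ0$ and numbers $\rho_i$ such that $D^2f_0\succeq G_i$ and $\rho\ge\rho_i$ on $U_i$, and
\[
\sum_i|U_i|(\det G_i)^{1/n}\rho_i^{1-2/n}>\cA(f_0)-\eta .
\]
Take $r^4=\lambda_N/\log N$, and fill all but $o(1)$ of $U_i$ with non-overlapping translates $Q$ of $rG_i^{-1/2}U$. Let $v^Q$ attain $Z(Q)$, and put $f_N=f_0+r^2\sum_Qv^Q$. This function is convex by Lemma~\ref{lem:glue}. The perturbation has size $\cO(r^2)$ and Lipschitz constant $\cO(r)$. Since $N\fprod{\eps,f_N-f_0}_N=r^2\sum_QZ(Q)$, the claim follows from Lemma~\ref{lem:Z} and \eqref{count}.

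(i) Fix $\eta\in(0,\frac12)$ and a finite set $F$. By uniform continuity, there is a finite smooth partition of unity $(\phi_i)$ on $U$, with $\supp\phi_i$ inside an open cube $U_i$, and there are $G_i\succ0$ and $\rho_i$ such that $D^2f_0\preceq G_i$ and $\rho\le\rho_i$ on $U_i\cap U$. Taking small cubes with little overlap, we can arrange for $n\ge4$ that
\[
\sum_i|U_i|(\det G_i)^{1/n}\rho_i^{1-2/n}\le\cA(f_0)+\eta .
\]
Let $\psi\ge0$ be smooth and supported in $U$, with translates by $(1-\eta)\integers^n$ summing to one. Take $r^4=\lambda_N\log N$, and multiply $\chi_F\phi_i$ by the image of this partition under $rG_i^{-1/2}$. For large $N$, this writes $\chi_F\phi_i$ as a sum of cutoffs supported in translates $Q$ of $rG_i^{-1/2}U$, which we call interior cells. They satisfy $3Q\subset U_i\cap(0,1)^n$, and their total volume is at most $(1-\eta)^{-n}|U_i|$. The cutoffs have bounded $C^2$ norms in the coordinates of their cells.

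Let $f$ be convex and $e=f-f_0$. Apply Lemma~\ref{lem:cut}(ii) with $s=r^2$ on the interior cells. Apply it on each $Q_k$, $k\notin F$, with $s$ equal to a bound for $D^2f_0$. The tripled cells have bounded overlap, so Young's inequality absorbs the factors $\norm e_Q$ into $\frac N4\norm e_N^2$. We obtain
\[
N\bar V_N\le(1+\eta)\sum_{Q\text{ interior}}r^2Z(Q)+C_0\sum_{k\notin F}Z(Q_k)+C\sum_{\text{all }Q}\Big(\frac{b(m)^2}m1\{m\ge1\}+Y(Q)^2\Big),
\]
where $C_0$ does not depend on $F$ or $\eta$.

Divide by $N\lambda_N$. By Lemma~\ref{lem:Z} and \eqref{count}, the first term is at most $(1+\eta)(1-\eta)^{-n}(\cA(f_0)+\eta)$ plus a quantity tending to zero in $L^1$. The second has mean at most $C_0'\sum_{k\notin F}|Q_k|^{1/2}$. In the third, an interior cell has $b(m)^2/m\le C\lambda_N^2m/r^4=C\lambda_Nm/\log N$, so the interior cells contribute $\cO(1/\log N)$ in mean. By \eqref{whit}, the cells $Q_k$ contribute $\cO(\lambda_N(\log N)^n)$. Let $N\to\infty$, and then let $\eta\to0$ and $F\uparrow\integers^n$.
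\end{proof}

\begin{theorem}\label{thm:main}
Let $f_0\in C^2(U)$ be convex, and let $\gamma=\gamma_N\ge0$ satisfy $\gamma_N/\lambda_N\to\tau\in[0,\infty)$. Define $\Psi(f)\triangleq\cA(f)-\frac\tau2\int_U|\nabla f|^2\rho$.
\begin{enumerate}
\item[(i)] We have $p^*_\gamma=\frac12\sum_\ell\eps_\ell^2-N\lambda_N\big(\Psi(f_0)+o_P(1)\big)$ and $\norm{\py^*_\gamma-f_0}_N^2=o_P(\lambda_N)$.
\item[(ii)] Let $g\in C^2(U)$, and suppose that $H\triangleq D^2f_0$ is positive definite on the support of $g$. If $n\ge4$, then in probability
\[
\frac{\fprod{\py^*_\gamma-f_0,g}_N}{\lambda_N}\ \longrightarrow\ \frac1n\int_{\supp g}(\det H)^{1/n}\,(H^{-1}:D^2g)\,\rho^{1-2/n}-\tau\int_U\nabla f_0^\top\nabla g\,\rho .
\]
If $n\le3$, the same ratio converges in distribution to the normal law with mean $-\tau\int\nabla f_0^\top\nabla g\,\rho$ and variance $\int g^2\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
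Define
\[
V_N(f)\triangleq\max_{(\py,\pxi)\text{ feasible}}\Big\{\fprod{\eps,\py-f}_N-\tfrac12\norm{\py-f}_N^2-\tfrac\gamma{2N}\norm\pxi_2^2\Big\},
\]
so that $p^*_\gamma=\frac12\sum_\ell\eps_\ell^2-NV_N(f_0)$. The values and subgradients of the functions in Lemma~\ref{lem:global}(ii) show that $V_N(f_0)\ge\lambda_N(\Psi(f_0)-o_P(1))$. Lemma~\ref{lem:global}(i) gives
\begin{equation}\label{Vup}
V_N(f_0)\le\lambda_N\big(\cA(f_0)+o_P(1)\big)-\tfrac14\norm{\py^*_\gamma-f_0}_N^2-\tfrac\gamma{2N}\norm{\pxi^*_\gamma}_2^2 .
\end{equation}
In particular, $\norm{\py^*_\gamma-f_0}_N\to0$ in probability. Apply Lemma~\ref{lem:cut}(i), with $\eta$ arbitrarily small, on each fixed $Q_k$. It shows that $\max_{\bar x_\ell\in Q_k}|\xi^*_{\gamma,\ell}-\nabla f_0(\bar x_\ell)|\to0$ in probability. Hence $N^{-1}\norm{\pxi^*_\gamma}_2^2\ge\int|\nabla f_0|^2\rho-o_P(1)$. Inserting this in \eqref{Vup} and comparing with the lower bound proves (i).

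The function $t\mapsto V_N(f_0+tg)$ is concave, being a partial maximum of a jointly concave function. Keeping $(\py^*_\gamma,\pxi^*_\gamma)$ fixed gives a quadratic minorant that touches it at $t=0$ with slope $\fprod{\py^*_\gamma-\bar\py,g}_N$. This slope is therefore its derivative at zero, and
\[
V_N(f_0+tg)-V_N(f_0)\le t\,\fprod{\py^*_\gamma-\bar\py,g}_N\qquad\text{for all }t\in\reals .
\]
For small $|t|$, the function $f_0+tg$ is convex. By (i), the left side divided by $\lambda_N$ then tends to $\Psi(f_0+tg)-\Psi(f_0)$ in probability. Letting $t\to0$ from both sides gives
\begin{equation}\label{resid}
\fprod{\py^*_\gamma-\bar\py,g}_N/\lambda_N\ \longrightarrow\ \tfrac d{dt}\Psi(f_0+tg)\big|_{t=0}
\end{equation}
in probability. It remains to add $\fprod{\eps,g}_N/\lambda_N$. This term tends to zero for $n\ge4$, and it is asymptotically $N(0,\int g^2\rho)$ for $n\le3$.
\end{proof}

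Suppose that $\gamma=0$ and $D^2f_0\succ0$ on $U$. For $g=f_0$, the limit in \eqref{resid} equals $\cA(f_0)$, which is positive when $n\ge4$. Thus all smooth linear functionals of the LS fit have error $\cO_P(N^{-1/2})$ if and only if $n\le3$. For example, for $n=4$, uniform design and $f_0=q$,
\[
\frac1N\sum_{\ell=1}^N\big(\hat f_N(\bar x_\ell)-f_0(\bar x_\ell)\big)f_0(\bar x_\ell)=(1+o_P(1))\,\sigma\sqrt{\frac{\log N}{12\pi^2N}} .
\]

\subsection{Limit Shape of the LS Estimator}
At an affine function, $\cA$ is not differentiable. In this case the error has a limit as a function, and the limit solves a nonlinear problem.
\begin{theorem}\label{thm:shape}
Let $n\ge5$. The functional $\Phi(\varphi)\triangleq\cA(\varphi)-\frac12\int_U\varphi^2\rho$ has a unique maximizer $\varphi^*$ among square integrable convex functions on $(0,1)^n$, and $\varphi^*$ is not affine. Let $f_0$ be affine, let $\hat f_N$ be any convex function on $(0,1)^n$ taking the values $\py^*_0$ at the locations, and let $\varphi_N\triangleq(\hat f_N-f_0)/\lambda_N$. Then, in probability, $\varphi_N\to\varphi^*$ uniformly on compact subsets of $(0,1)^n$, and $\norm{\varphi_N-\varphi^*}_N\to0$. Moreover,
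\[
\lim_{N\to\infty}N^{4/n}\,\E\norm{\hat f_N-f_0}_N^2=\sigma^2\kappa_n^2\int_U(\varphi^*)^2\rho .
\]
\end{theorem}
\begin{proof}
Let $L_N(\varphi)\triangleq\fprod{\eps,\varphi}_N/\lambda_N$ and $\Phi^*\triangleq\sup\Phi$. Since $f_0$ is affine, $\varphi_N$ maximizes $L_N(\varphi)-\frac12\norm\varphi_N^2$ over the cone of convex functions. Hence $L_N(\varphi_N)=\norm{\varphi_N}_N^2$, and the maximum equals $\frac12\norm{\varphi_N}_N^2$. Note that $L_N(h)=o_P(1)$ for every fixed bounded $h$.

\emph{Step 1: the boundary.} Apply Lemma~\ref{lem:cut}(ii) with $s=0$ on the cells $Q_k$, $k\notin F$, and use the Cauchy--Schwarz inequality. For all convex $\varphi$,
\begin{equation}\label{tail}
L_N\big((1-\chi_F)\varphi\big)\le(t_F+Y_N)\norm\varphi_N,\qquad t_F^2\triangleq C\sum_{k\notin F}|Q_k|^{1-4/n},
\end{equation}
where $\E Y_N^2\le CN^{4/n-1}(\log N)^n\to0$. By \eqref{whit}, $t_F$ is finite and tends to zero as $F\uparrow\integers^n$. Taking $F=\emptyset$ gives
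\begin{equation}\label{apriori}
\norm{\varphi_N}_N\le t_\emptyset+Y_N .
\end{equation}

\emph{Step 2: for every $c<\Phi^*$, w.h.p.\ $\frac12\norm{\varphi_N}_N^2\ge c$.} By Lemma~\ref{lem:global}(ii), it suffices to find a convex $\varphi\in C^2(U)$ with $\Phi(\varphi)>c$. Start from any admissible $\varphi$ with $\Phi(\varphi)>c$. Dilate it slightly about the center of $U$, so that it is convex on a neighborhood of $U$, and then mollify it. Both approximations converge in $L^2$. Fatou's lemma shows that $\cA$ is lower semicontinuous along each of them: for the dilations after a change of variables, and for the mollifications because their Hessians converge almost everywhere.

\emph{Step 3: a local upper bound.} Give the convex functions on $(0,1)^n$ the topology of locally uniform convergence. We claim that for every finite $F$, every convex $\varphi$ and every $c>\cA(\varphi)$, there is a neighborhood $O$ of $\varphi$ such that
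\begin{equation}\label{local}
\sup_{f\in O}L_N(\chi_Ff)\le c\quad\text{w.h.p.}
\end{equation}
Fix a compact cube $U'\subset(0,1)^n$ whose interior contains $\supp\chi_F$. All $f$ in some neighborhood of $\varphi$ are uniformly bounded and uniformly Lipschitz on $U'$. Let $\eta>0$, and let $\psi$ be a smooth cutoff in $U$ that equals one outside a set of volume $\eta$. Let $\eta'>0$ be small in terms of $\eta$, $\psi$ and $F$.

At almost every $z$, the function $\varphi$ has a second-order Taylor polynomial $P_z$. Put $G_z=D^2\varphi(z)+\eta I$, and let $Q$ be the translate of $rG_z^{-1/2}U$ centered at $z$. For almost every $z\in\supp\chi_F$ and all small $r$, we have $3Q\subset U'$ and $|\varphi-P_z|\le\eta'r^2$ on $3Q$. By the Lebesgue differentiation theorem, we also have
\[
|Q|(\det G_z)^{1/n}\big(\max\nolimits_Q\rho\big)^{1-2/n}\le(1+\eta)\int_Q\det(D^2\varphi+\eta I)^{1/n}\rho^{1-2/n}.
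\]
Discard a set of small volume outside which $D^2\varphi$ is bounded, and apply Vitali's covering theorem. We get finitely many disjoint cells $Q^j$ of this kind that cover all but volume $\eta$ of $\supp\chi_F$. Let $r_j$, $P_j$ and $\psi_j$ be their radii, Taylor polynomials and copies of $\psi$. Choose $O$ so that $|f-P_j|\le2\eta'r_j^2$ on $3Q^j$ for all $f\in O$ and all $j$. Write
\[
\chi_Ff=\sum_j\chi_F\psi_j(f-P_j)+\sum_j\chi_F\psi_jP_j+\chi_F\Big(1-\sum_j\psi_j\Big)f .
\]
To the first sum we apply Lemma~\ref{lem:cut}(ii) with $s=r_j^2$, and Lemma~\ref{lem:Z}. Note that \eqref{count} holds for every $r$ when $n\ge5$. If $\eta'$ is small enough, then w.h.p.\ the first sum contributes at most
\[
(1+2\eta)^2\int_{U'}\det(D^2\varphi+\eta I)^{1/n}\rho^{1-2/n}
\]
to $L_N$, uniformly over $O$. The second sum is a fixed function and contributes $o_P(1)$. The weight in the last term vanishes outside a set of volume $2\eta$. By \eqref{crude} and the Efron--Stein inequality, the last term contributes at most $C\eta^{1-2/n}+o_P(1)$ uniformly over $O$, where $C$ does not depend on $\eta$. Since $D^2\varphi$ is integrable on $U'$, taking $\eta$ small proves \eqref{local}.

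\emph{Step 4: conclusion.} In \eqref{local} we may take $c$ rational and $O$ from a countable base. By diagonalization and the Borel--Cantelli lemma, every subsequence therefore has a further subsequence along which, almost surely, the following hold: $Y_N\to0$; the empirical measures converge weakly to $\rho\,dx$; and each of the events $\cE_{Q_k}$, and each of the countably many events in Steps 2 and 3, occurs eventually. Fix such an outcome.

By \eqref{apriori} and Lemma~\ref{lem:cut}(i), the $\varphi_N$ are locally uniformly bounded. Consider any further subsequence along which $\varphi_N\to\varphi$ locally uniformly and $\norm{\varphi_N}_N\to\Lambda$. Then $\int\varphi^2\rho\le\Lambda^2$. Also $\Lambda^2=\lim L_N(\varphi_N)\le\cA(\varphi)$, by \eqref{tail} and \eqref{local}. Together with Step 2, this gives
\[
\Phi^*\le\tfrac12\Lambda^2\le\cA(\varphi)-\tfrac12\Lambda^2\le\Phi(\varphi)\le\Phi^* .
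\]
Hence $\Phi^*$ is finite, $\varphi$ is a maximizer, and $\Lambda^2=\int\varphi^2\rho$. The maximizer $\varphi^*$ is unique, because $\cA$ is concave by Minkowski's determinant inequality. It is not affine, because $\Phi(tq)>0$ for small $t>0$.

All limit points therefore coincide. So $\varphi_N\to\varphi^*$ locally uniformly and $\norm{\varphi_N}_N^2\to\int(\varphi^*)^2\rho$, both in probability. It follows that the empirical norms of $\varphi_N$ and $\varphi^*$ outside a large compact cube are small, and hence $\norm{\varphi_N-\varphi^*}_N\to0$. Finally, \eqref{apriori} makes $\norm{\varphi_N}_N^2$ uniformly integrable, which gives the limit of the risk.
\end{proof}

\section{Implications for Solution Methods}\label{sec:impl}
We return to the observation of \cite{AW} about active constraints. Let $\pt^*\ge0$ be any vector of optimal multipliers for the $N(N-1)$ constraints of \eqref{QP}. Let $\mathrm{df}_N\triangleq\sigma^{-2}\,\E\sum_\ell\eps_\ell y^*_{0,\ell}$ be the degrees of freedom of the LS estimator. By \cite{MW}, this is the expected dimension of the smallest face containing $\py^*_0$ in the cone of feasible value vectors.

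\begin{corollary}\label{cor}
Let $n\ge4$ and $\gamma=0$, and let $f_0\in C^2(U)$ satisfy $H=D^2f_0\succ0$ on $U$. Then $\mathrm{df}_N\sim N\lambda_N\cA(f_0)/\sigma^2$, and in probability
\[
\frac1{N\lambda_N}\sum_{\ell_1\ne\ell_2}\theta^*_{\ell_1\ell_2}|\bar x_{\ell_1}-\bar x_{\ell_2}|^2\ \longrightarrow\ \frac2n\int_U(\det H)^{1/n}\tr(H^{-1})\,\rho^{1-2/n}.
\]
For every $\eta>0$ there is a $C_\eta$ such that w.h.p.\ the pairs at distance at most $C_\eta\sqrt{\lambda_N}$ carry at least a fraction $1-\eta$ of $\norm{\pt^*}_1$. The expected number of these pairs is $\cO(N)$ for $n\ge5$ and $\cO(N\log N)$ for $n=4$.
\end{corollary}
\begin{proof}
Let $e=\py^*_0-f_0$. By Theorem~\ref{thm:main}(i), $\fprod{\eps,e}_N/\lambda_N\to\cA(f_0)$ in probability. The projection inequality $\norm e_N^2\le\fprod{\eps,e}_N$ gives $0\le\fprod{\eps,e}_N\le\frac43\bar V_N$. Lemma~\ref{lem:global}(i) then provides uniform integrability, which proves the first claim.

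The values and gradients of $q$ satisfy constraint $(\ell_1,\ell_2)$ with slack $\frac12|\bar x_{\ell_1}-\bar x_{\ell_2}|^2$. Pairing them with the stationarity conditions of \eqref{QP} gives
\[
\tfrac12\sum_{\ell_1\ne\ell_2}\theta^*_{\ell_1\ell_2}|\bar x_{\ell_1}-\bar x_{\ell_2}|^2=N\fprod{\py^*_0-\bar\py,q}_N,
\]
so the second claim is \eqref{resid} with $g=q$. Stationarity also gives $2\norm{\pt^*}_1\ge\norm{\py^*_0-\bar\py}_1=N(\E|\eps_1|+o_P(1))$. The third claim now follows from Markov's inequality. The expected number of close pairs is $\cO(N^2\lambda_N^{n/2})$.
\end{proof}

Thus almost all of the dual mass lies on a nearly linear number of constraints, and these are determined by the locations alone. Theorem~\ref{thm:main} also quantifies the two approximations made in \cite{AW}. First, the Tikhonov term has no first-order effect on smooth linear functionals when $\gamma=o(\lambda_N)$, and it has one when $\gamma$ is of order $\lambda_N$. Second, consider splitting the observations by index into a fixed number $k$ of equal blocks, and solving the block problems with $\gamma=0$ and without the constraints between blocks. The theorem applies to each block. For $n\le3$, the pooled fitted values give the same limit law for linear functionals as the full solution. For $n\ge4$, their bias is $k^{2/n}$ times as large.

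\section{Conclusion}
We have shown that, from dimension four on, the noise acts on the convex regression problem like a deterministic reward $\lambda_N\cA(f)$ for curvature. This determines the optimal value, the bias of linear functionals, the degrees of freedom and, for $n\ge5$, the limit shape of the estimator at affine functions. In dimension four the coefficient is explicit, because the primal and dual constructions have the same value.

The results assume Gaussian noise and a design on a cube, and they give no rate of convergence. For $n=4$ the bias exceeds $N^{-1/2}$ only by a factor of order $\sqrt{\log N}$, so it dominates only in very large samples. We do not obtain a closed form for $\kappa_n$ when $n\ge5$, or the limit distribution of $\hat f_N$ at a single point of positive curvature.

\end{document}
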